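# Inventory routing in a multi-block warehouse: Nearly tight bounds on the integrality gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The storage replenishment routing problem asks when to refill the item slots of a warehouse, and along which routes, so that no pick meets an empty slot. It is an inventory routing problem on a highly regular network. We ask how much this regularity helps the linear programming relaxations on which exact methods and approximation algorithms are built. We study the case in which the time limit, the vehicle capacity and the reserve stock are not binding, in a parallel-aisle warehouse with $h$ blocks of equal length.

We show that the worst-case integrality gap of the route-based relaxation is $\Omega(\log\log h/\log\log\log h)$ and $O(\log\log h)$. The lower bound survives the addition of all valid inequalities that concern a single item or a single cycle. It also holds for Euclidean distances, so the best known rounding for inventory routing in general metrics is nearly optimal already in the plane. The upper bound comes from a randomized polynomial-time algorithm whose guarantee does not depend on the numbers of aisles, items or cycles.

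**Keywords:** Routing, warehouse management, storage replenishment, inventory routing, integrality gap, approximation algorithms

## 1. Introduction

Many warehouses pick customer orders from a compact forward area, which is refilled from reserve storage between picking cycles. Refilling a slot early can save travel if the worker is passing nearby, so the timing of the visits and the routes must be chosen together. Çelik et al. (2022) formalized this as the *storage replenishment routing problem* (SRRP). They treat it as an inventory routing problem (IRP) in which the layout removes the main source of difficulty, since a shortest route through a single block can be found in polynomial time. The first extension they propose is to other layouts, starting with multiple blocks.

Their work leaves open whether a regular layout also simplifies the *coordination* of routes over time. Their hardness proofs encode number partitioning in the time limit of a cycle, and so do not address this point. We therefore set the limits aside. We measure the difficulty of coordination by the gap between the best plan and a relaxation that describes each single cycle and each single item exactly.

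We determine this gap, as a function of the number $h$ of blocks, up to a triple logarithm. It is bounded for every fixed $h$, but it grows without bound as blocks are added. On a square grid it is almost as large as it can be in any metric space.

The lower bound has a geometric explanation. There are planar patterns of slots that are cheap to cover fractionally by straight routes and expensive to cover by whole straight routes. One such pattern is harmless, because a worker can turn. We repeat the pattern at many scales, and give the finer copies longer replenishment windows. The same fractional routes then serve all scales at once, whereas a plan of moderate length cannot afford to turn at all of them.

Section 2 reviews earlier work and lists our contributions. Section 3 states the problem and its relaxation. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 collects open questions.

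## 2. Literature Review

Our results draw on three streams of work, which we discuss in turn.

### 2.1. Replenishment and Routing in Warehouses

A shortest route through given slots can be computed in polynomial time for one block (Ratliff & Rosenthal, 1983), for two blocks (Roodbergen & de Koster, 2001), and for any fixed number of blocks (Pansart et al., 2018). The problem is strongly $\mathcal{NP}$-hard when the number of blocks is part of the input (Prunet et al., 2023). For the SRRP, Çelik et al. (2022) adapt the formulation of Archetti et al. (2007) and the a priori tour heuristic of Solyalı & Süral (2011). They report small optimality gaps on random single-block instances, without a worst-case guarantee.

### 2.2. Inventory Routing

Exact IRP algorithms use relaxations with edge variables (Archetti et al., 2007) or route variables (Desaulniers et al., 2016). Approximation results mainly concern the uncapacitated problem. With visit windows on a tree network, a factor of 2 is achievable (Becchetti et al., 2009; Bienkowski et al., 2021). For general metrics, the bounds of Fukunaga et al. (2014) and Nagarajan & Shi (2016) were improved by Bosman & Olver (2020). They round the route-based relaxation with a loss of $O(\log\log\min\{|M|,|T|\})$, where $M$ is the set of items and $T$ the set of periods. Levi et al. (2026) list this as the best known bound. We are not aware of a published unbounded gap for planar networks.

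An $h$-block warehouse has pathwidth $O(h)$, so a guarantee depending only on $h$ can be obtained from random embeddings into trees (Lee & Sidiropoulos, 2013). That approach pays the distortion of the embedding, which is already $\Omega(\log h)$ for spanning trees of a square grid (Alon et al., 1995). Our heuristic combines the route sampling of Bosman & Olver (2020) with the top-down choice of visit times used for trees by Bienkowski et al. (2021).

### 2.3. Covering Points by Lines

By point–line duality, gaps for covering points by lines correspond to lower bounds on $\varepsilon$-nets for lines. Alon (2012) gave the first superlinear bound. Balogh & Solymosi (2018) and Balogh & Samotij (2020) improved it using random subsets of grids, and Hoshen & Samotij (2026) reached the optimal order for ordinary nets. Our construction must allow arbitrary covering lines, as in the weak nets also considered by Alon and by Balogh & Solymosi. It further needs a periodic pattern with few slopes, so we prove the required statement directly.

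Several ingredients are borrowed. The random thinning of a grid comes from Balogh & Solymosi (2018). Conditioning on a few coordinates to obtain near-independence is a standard entropy argument, used in a related way by Kozma & Samotij (2023). The principle that a short curve is nearly straight at most scales appears in Jones (1990) and, as coarse differentiation, in Lee & Raghavendra (2010). Pairing finer cells in one coordinate with longer intervals in another is familiar from Pach & Tardos (2013).

### 2.4. Our Contributions

Assume that the blocks have equal length and that the time limit, vehicle capacity and reserve stock are not binding.

1. We construct $h$-block instances with integrality gap $\Omega(\log\log h/\log\log\log h)$ (Theorem 1). The bound applies to the formulation of Çelik et al. (2022), even after large families of valid inequalities are added (Corollary 1).
2. The same instances work in the Euclidean plane. Hence the rounding of Bosman & Olver (2020) cannot be improved there by more than a triple logarithm (Corollary 2).
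3. We give a randomized $O(\log\log h)$-approximation relative to the same relaxation (Theorem 2). The worst-case gap is thus $(\log\log h)^{1-o(1)}$.

## 3. Problem Definition and Mathematical Model

We first restate the SRRP in terms of visit windows, and then introduce the relaxation.

### 3.1. Problem Definition

An *$h$-block warehouse* has vertical aisles at arbitrary positions. They are joined by $h+1$ equally spaced horizontal cross aisles, two of which run along the ends of the aisles. The part of an aisle between consecutive cross aisles is a *sub-aisle*. The depot, denoted by $0$, lies on the front cross aisle. The slots $i\in M$ are distinct points on the aisles, and travel time is the shortest-path distance $\operatorname{dist}$. Replenishing slot $i$ takes time $\sigma_i\ge0$. For $S\subseteq M$, let $c(S)$ be the length of a shortest closed walk through the depot and $S$, plus $\sum_{i\in S}\sigma_i$.

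Slot $i$ has capacity $U_i$, initial stock $I_{i1}\le U_i$, and demand $d_{it}\le U_i$ in cycle $t\in T=\{1,\dots,|T|\}$. A *plan* selects a set $S_t\subseteq M$ for every cycle, and these slots are filled to capacity before picking. The plan is feasible if no stockout occurs. The *unconstrained SRRP* asks for a feasible plan minimizing $\sum_t c(S_t)$, and we denote the minimum by $\mathrm{OPT}$.

Call an interval of cycles $[a,b]$ a *window* of slot $i$ if

$$a=1\ \text{ and }\ \sum_{t=1}^{b}d_{it}>I_{i1},\qquad\text{or}\qquad a>1\ \text{ and }\ \sum_{t=a-1}^{b}d_{it}>U_i .$$

A window without a visit forces a stockout. Conversely, if a stockout occurs in cycle $b$, the cycles up to $b$ that follow the last visit form a window (all of $[1,b]$ if there was no visit). Hence a plan is feasible exactly when each slot is visited in each of its windows.

Any interval $[a,b]$ can be made the only minimal window of a slot with $U_i=1$. For $a>1$, take $I_{i1}=1$ and unit demands in cycles $a-1$ and $b$. For $a=1$, take $I_{i1}=0$ and a unit demand in cycle $b$.

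### 3.2. A Route-Based Linear Programming Model

Let $\lambda_{tS}$ be the weight of the route through $S$ in cycle $t$, where $S=\emptyset$ is allowed:

$$\begin{aligned}
\mathrm{LP}=\min\quad&\sum_{t\in T}\sum_{S\subseteq M}c(S)\lambda_{tS} &&&&(1)\\
\text{s.t.}\quad&\sum_{S\subseteq M}\lambda_{tS}=1&&\forall t\in T,&&(2)\\
&\sum_{t\in W}\sum_{S\ni i}\lambda_{tS}\ge1&&\forall i\in M,\ W\text{ a window of }i,&&(3)\\
&\lambda_{tS}\ge0&&\forall t\in T,\ S\subseteq M.&&(4)
\end{aligned}$$

Constraints (2) and (4) define a probability distribution $\lambda_t$ over routes in each cycle. Constraints (3) require at least one visit in expectation in each window. We write $\Gamma(h)$ for the supremum of $\mathrm{OPT}/\mathrm{LP}$ over $h$-block instances.

**Proposition 1.** *Every solution of (2)–(4) yields values for the routing, visit, quantity and inventory variables of Çelik et al. (2022) with the same cost. These values satisfy every linear inequality that is valid for all feasible plans and involves only one item or only one cycle.*

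*Proof.* Put $z_{it}=\sum_{S\ni i}\lambda_{tS}$. Interval matrices are totally unimodular, so $(z_{it})_{t\in T}$ is the mean of a distribution over feasible visit sets of slot $i$. A visit set determines the quantities and inventories of the slot, and we give those variables their mean values. The routing variables of cycle $t$ get their means under $\lambda_t$, using a fixed shortest tour for each $S$.

The values for one item are then an average of feasible plans. For one cycle $t$, draw $S$ from $\lambda_t$, and draw each slot's visit set conditioned on agreeing with $S$ in cycle $t$. This gives a random feasible plan in which all variables of cycle $t$ have the prescribed means. □

Every constraint of their formulation involves only one item or only one cycle. Its relaxation therefore has value at most $\mathrm{LP}$.

## 4. A Lower Bound on the Integrality Gap

We first construct a planar pattern, then build a warehouse instance from copies of it, and finally bound the gap. Table 1 lists the parameters. Throughout the section, $r$ is a sufficiently large power of two, so all quotients used as counts are integers. Asymptotic notation refers to $r\to\infty$.

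Table 1: Parameters of the construction

| Parameter | Role |
|---|---|
| $R=2^{60}r$ | Number of slopes |
| $N=r^{18r}$ | Width of a tile |
| $P=RN$ | Period of the pattern |
| $n=N/r^{4}$ | Number of lines per period |
| $m=N/r^{14}$ | Sample size in Lemma 1 |
| $\delta=1/(32P^2)$ | Tolerance for straightness |
| $D=n/\delta^{2}$ | Number of scales |
| $\Lambda=4PD$ | Ratio of consecutive scales |
| $\tau=7n/r$ | Length of the shortest window |

### 4.1. A Periodic Pattern That Needs Many Lines

Let $V$ be the set of lines $v=\theta u+b$ with integers $0\le\theta<R$ and $0\le b<P$. Let
$$B=\{0,\dots,N-1\}\times\{0,\dots,2P-1\}.$$
Then $|V|=R^2N$ and $|B|=2RN^2$. Every line of $V$ contains $N$ points of $B$, and every point lies on at most $R$ lines of $V$.

Call $I\subseteq V$ *dispensable* if the points of $B$ that lie on at least $r$ lines of $I$ can be covered by at most $n$ lines of the plane, none of which belongs to $I$. Subsets of dispensable sets are dispensable. A sequence of lines is dispensable if its set of entries is. Put $\alpha=4r/R=2^{-58}$.

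**Lemma 1.** *Let $C\subseteq V$ with $|C|\ge\alpha|V|$. A sequence of $m$ independent uniform draws from $C$ is dispensable with probability at most $\exp(-m/r^9)$.*

*Proof.* There are at least $4rRN^2$ incidences between $C$ and $B$. The points on fewer than $r$ lines of $C$ account for at most $2rRN^2$ of them. Hence at least $2rN^2$ points lie on $r$ or more lines of $C$. Fix $N^2$ such points. For each such point $x$, fix distinct lines $\ell_1(x),\dots,\ell_r(x)\in C$ through it, called its *own* lines.

Split the draws into $r$ groups of size $m/r$. A given line of $C$ occurs in a given group with probability
$$q=1-(1-1/|C|)^{m/r}\ \ge\ \frac{m}{2rR^2N}\ \ge\ r^{-18},$$
so $Nq^r\ge1$. Any $k$ distinct line–group pairs all occur with probability at most $q^k$. Indeed, the groups are independent, and conditioning on the absence of one line from a group can only make the joint presence of other lines more likely.

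Say that $x$ is *hit* if $\ell_k(x)$ occurs in group $k$ for every $k$. The number $w$ of hit points has $\mathbb Ew=N^2q^r$. For a line $\ell$ of the plane, let $a(\ell)$ count the hit points that own $\ell$, and let $f(\ell)$ count the other hit points on $\ell$. Define
$$A=\sum_\ell a(\ell)^2,\qquad F=\sum_\ell f(\ell)\,(f(\ell)-1)\,(f(\ell)-2).$$
Two distinct points share at most one line. Therefore
$$\mathbb EA\le rN^2q^r+rN^3q^{2r-1}\le2rN^3q^{2r-1}.$$

Three distinct points on a line that none of them owns have $3r$ distinct own lines. The box $B$ contains $O(P^4\log P)$ collinear triples, since there are $O(k)$ primitive directions of maximum norm $k$ and each contributes $O(P^2(P/k)^2)$ triples. Thus $\mathbb EF=O(q^{3r}P^4\log P)$.

Let $Z$ be the least number of draws whose removal leaves a dispensable sequence. A hit point either owns a removed line, or lies on one of the at most $n$ covering lines without owning it. By the Cauchy–Schwarz and Hölder inequalities,
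$$w\le\sqrt{ZA}+2n+n^{2/3}F^{1/3}.$$
Taking expectations gives
$$N^2q^r\le\sqrt{\mathbb EZ\cdot\mathbb EA}+2n+n^{2/3}(\mathbb EF)^{1/3}.$$
Here $2n=o(N^2q^r)$. The last term is $N^2q^r\cdot O\big((r^{-8}R^4\log P)^{1/3}\big)$, which is also $o(N^2q^r)$ because $\log P=O(r\log r)$. Consequently,
$$\mathbb EZ\ge\frac{(N^2q^r/2)^2}{2rN^3q^{2r-1}}=\frac{Nq}{8r}\ge\frac{m}{16r^2R^2}.$$
Changing one draw changes $Z$ by at most one. The bounded differences inequality (McDiarmid, 1989) now gives
$$\Pr(Z=0)\le\exp\big(-2(\mathbb EZ)^2/m\big)\le\exp(-m/r^9).\qquad\square$$

The next lemma turns this into a much stronger bound for longer sequences.

**Lemma 2.** *Let $s=n/2$. At most $(|V|/16)^s$ sequences in $V^s$ are dispensable.*

*Proof.* Suppose otherwise, and let $(Y_1,\dots,Y_s)$ be a uniformly random dispensable sequence. Its law is invariant under permutations. With $H$ denoting entropy in natural units, put
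$$\eta_j=\ln|V|-H(Y_{j+1}\mid Y_1,\dots,Y_j),\qquad0\le j<s.$$
These numbers are nonnegative and nondecreasing, and their sum is at most $s\ln16\le3s$. Hence $\eta_{s/2}\le6$. Let $g=8m/\alpha$, which divides $s/2$. Some $j\le s/2-g$ satisfies $\eta_{j+g}-\eta_j\le12g/s$.

Given $Y_1,\dots,Y_j$, let $Q$ be the conditional law of the next $g$ entries, and let $\pi$ be their common marginal. Writing $\mathrm{KL}$ for relative entropy, the chain rule gives
$$\mathbb E\,\mathrm{KL}(\pi\,\|\,\mathrm{unif}_V)=\eta_j\le6,\qquad
\mathbb E\,\mathrm{KL}(Q\,\|\,\pi^{\otimes g})=\sum_{k=0}^{g-1}(\eta_{j+k}-\eta_j)\le\frac{12g^2}{s}.$$
By Markov's inequality, we can fix $Y_1,\dots,Y_j$ so that the two divergences are at most $18$ and $36g^2/s$, respectively. Let $p$ be the probability that $g$ independent draws from $\pi$ are dispensable. Since $Q$ is supported on dispensable sequences, $\mathrm{KL}(Q\|\pi^{\otimes g})\ge\ln(1/p)$. Thus
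$$p\ge\exp(-36g^2/s)=\exp\big(-O(m/r^{10})\big).\tag{5}$$

Every term of $\sum_\ell\pi(\ell)\ln(\pi(\ell)|V|)\le18$ is at least $-1/(e|V|)$. Hence the lines with $\pi(\ell)>e^{38}/|V|$ carry mass at most $1/2$. The lines with $\pi(\ell)<1/(4|V|)$ carry mass at most $1/4$. The set $C$ of remaining lines therefore satisfies $|C|\ge e^{-38}|V|/4\ge\alpha|V|$, and $\pi\ge(\alpha/4)\,\mathrm{unif}_C$.

We can thus generate a draw from $\pi$ so that, with probability $\alpha/4$, it is a uniform draw from $C$. Among $g$ draws, the expected number of this kind is $2m$. By Chernoff's bound, fewer than $m$ occur with probability at most $e^{-m/4}$. Lemma 1 gives $p\le e^{-m/4}+e^{-m/r^9}$, which contradicts (5) for large $r$. □

We can now define the pattern. A *tile* is a translate $B+(aN,2a'P)$ with integers $a,a'$.

**Proposition 2.** *There are sets $X_0,\dots,X_{R-1}\subseteq\{0,\dots,P-1\}$, each of size $n/R$, with the following property. Call $(u,v)\in\mathbb Z^2$* rich *if $v-\theta u\in X_\theta+P\mathbb Z$ for at least $r$ values of $\theta$. Then no $n/2$ straight lines cover all rich points of a tile.*

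*Proof.* Choose the sets $X_\theta$ independently and uniformly. For an integer $a$, let $X^a\subseteq V$ consist of the $n$ lines with $b\in X_\theta+\theta aN\pmod P$. When the tile with indices $(a,a')$ is translated back to $B$, its rich points become the points on at least $r$ lines of $X^a$. If $n/2$ lines cover them, then deleting these lines from $X^a$ leaves a dispensable set of size at least $s=n/2$.

A given $s$-element subset of $V$ lies in $X^a$ with probability at most $(n/|V|)^s$. By Lemma 2, $X^a$ contains a dispensable $s$-element set with probability at most
$$\frac{(|V|/16)^s}{s!}\Big(\frac n{|V|}\Big)^s\le\Big(\frac e8\Big)^s<\frac1R .$$
The set $X^a$ depends only on $a$ modulo $R$, so a union bound completes the proof. □

### 4.2. The Warehouse Instance

Let $\rho_j=\Lambda^{1-j}$ for $1\le j\le D+1$.

**Cycles.** There are $\tau$ consecutive cycles for every label $(o_1,\dots,o_D)\in\{0,\dots,\Lambda-1\}^D$. The labels are ordered lexicographically, with $o_D$ as the most significant digit. Thus $|T|=\tau\Lambda^D$. For $1\le j\le D$, fixing $(o_j,\dots,o_D)$ gives an interval $W$ of cycles, called a *level-$j$ window*. Its *offset* is
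$$\omega_W=\sum_{k=j}^Do_k\rho_{k+1}\in[0,\rho_j).$$

**Items.** Take a level-$j$ window $W$ and a tile with indices $0\le a,a'<1/\rho_j$. For every rich point $(u,v)$ of the tile, create an item whose only minimal window is $W$, with $\sigma_i=0$ and *nominal position*
$$\big(\rho_ju/N,\ \rho_jv/P+\omega_W\big)\in[0,1)\times[0,3).$$
The items created for one window and one tile form a *cluster*. The cluster occupies a rectangle of width $\rho_j$ and height $2\rho_j$, and the rectangles for one window form a grid. The map is affine, so the nominal positions of a cluster cannot be covered by $n/2$ lines.

Level $j$ has $\Lambda^{D-j+1}\rho_j^{-2}=\Lambda^D/\rho_j$ clusters. In total, $|M|\le4PN\Lambda^{2D-1}\le\Lambda^{2D}$.

**Layout.** The warehouse is the square grid with spacing $\Lambda^{-4D}$ on $[0,2]\times[0,4]$, with the depot at the origin. It has $h_r=4\Lambda^{4D}$ blocks. Each item receives its own slot at a sub-aisle midpoint, at most $\Lambda^{-2D}$ from its nominal position in each coordinate. This is possible because each item has at least $\Lambda^{4D}\ge|M|$ candidates.

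### 4.3. The Integrality Gap

We first show that straight routes serve all levels at once in the relaxation.

**Lemma 3.** *Constraints (2)–(4) have a solution that uses only routes of length at most $18$. In particular, $\mathrm{LP}\le18|T|$.*

*Proof.* Consider a cycle with label $(o_1,\dots,o_D)$. Draw $\theta\in\{0,\dots,R-1\}$ uniformly. Then draw $b_0\in\{-3,\dots,3\}$ and $b_1,\dots,b_D\in X_\theta$ independently and uniformly. Put
$$\beta_j=b_0+\sum_{k=1}^Do_k\rho_{k+1}+\sum_{k=1}^jb_k\rho_k/P,\qquad1\le j\le D.$$
Then $\beta_j-b_0\in[0,3)$ and $0\le\beta_D-\beta_j\le2\rho_{j+1}$. For every $j$, the route visits those items of the current level-$j$ window whose nominal positions lie on the line $y=\theta x/R+\beta_j$. This defines $\lambda_t$.

*Length.* We first measure rectilinear distances between nominal positions. Going from the depot to $(0,\beta_D)$, following $y=\theta x/R+\beta_D$ up to $x=1$, and returning costs at most $6+2+8=16$. The route visits at most $N/\rho_j$ items of level $j$, each by a vertical detour of length at most $4\rho_{j+1}$. The detours total at most $4ND/\Lambda\le1$. The route has at most $\Lambda^D$ legs, and passing to actual slots and warehouse distances adds at most $5\Lambda^{-2D}$ per leg. Its length is therefore at most $18$.

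*Coverage.* Take an item with level-$j$ window $W$ and rich point $(u,v)$. Take a slope $\theta$ for which $v-\theta u=b+Pz$ with $b\in X_\theta$ and $z\in\mathbb Z$. The line of slope $\theta/R$ through the item's nominal position has intercept
$$\beta^*=z\rho_j+b\rho_j/P+\omega_W\in(-1,3).$$
In a cycle of $W$, we have $\beta_j=\beta^*$ whenever $b_j=b$ and
$$b_0+\sum_{k=1}^{j-1}o_k\rho_{k+1}=z\rho_j-\sum_{k=1}^{j-1}b_k\rho_k/P.\tag{6}$$
Since $P$ divides $\Lambda$, the right side is an integer multiple of $\rho_j$. For every choice of $b_1,\dots,b_{j-1}$, its base-$\Lambda$ expansion gives exactly one solution $(b_0,o_1,\dots,o_{j-1})$ of (6). This solution has $|b_0|\le3$, because $\beta^*-b_0\in[0,3)$.

Every value of $(o_1,\dots,o_{j-1})$ occurs in $\tau$ cycles of $W$. Hence the expected number of visits to the item during $W$ by routes that drew $\theta$ is at least
$$\tau\cdot\frac1R\cdot\frac17\cdot\frac Rn=\frac1r .$$
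At least $r$ slopes qualify, so (3) holds. □

We next show that every feasible plan is much longer.

**Lemma 4.** *Assign to each cycle a closed rectifiable curve in the plane through the depot. If every slot lies on the curve of some cycle in its window, then the total Euclidean length is at least $(r/126-1)|T|$.*

*Proof.* Traverse each curve at unit speed, and wait at its end until the duration is an integer. Let $L$ be the total duration. It exceeds the total length by at most $|T|$.

Cut the curves into *level-$j$ arcs* of duration $\rho_j$. There are $L/\rho_j$ of them, and each consists of $\Lambda$ arcs of level $j+1$. Let $L_j$ be the total length of the chords of the level-$j$ arcs. The triangle inequality gives $0\le L_1\le\dots\le L_{D+1}\le L$. Fix $j\le D$ with $L_{j+1}-L_j\le L/D$.

Call a level-$j$ arc *bent* if its $\Lambda$ sub-chords together exceed its chord by more than $\delta^2\rho_j$, and *straight* otherwise. The number of bent arcs is at most
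$$\frac{L}{D\delta^2\rho_j}=\frac{L}{n\rho_j}.$$

A level-$j$ arc *serves* an item of level $j$ if it passes through the item's slot in a cycle of the item's window. We claim that the items of one cluster served by one straight arc have collinear nominal positions.

The subdivision points of a straight arc lie in an ellipse whose foci are the ends of the arc. Its semi-minor axis is at most $\frac12\rho_j\sqrt{2\delta^2+\delta^4}\le\delta\rho_j$. Every point of the arc is within $\rho_{j+1}$ of a subdivision point, and every slot is within $\rho_{j+1}$ of its nominal position. Since $\rho_{j+1}\le\delta\rho_j$, the nominal positions in question lie in a strip of width $6\delta\rho_j$.

A cluster has diameter less than $3\rho_j$, so any three of these positions span a triangle of area at most $9\delta\rho_j^2<\rho_j^2/(2P^2)$. They also belong to a translate of a lattice in which every nondegenerate triangle has area at least $\rho_j^2/(2NP)$. This proves the claim.

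By Proposition 2, every level-$j$ cluster is served by a bent arc or by more than $n/2$ straight arcs. An arc belongs to a single level-$j$ window, and the nominal positions it serves are within $2\rho_j$ of each other. It therefore serves at most six clusters. Counting the clusters gives
$$\frac{\Lambda^D}{\rho_j}\le6\cdot\frac{L}{n\rho_j}+\frac{6}{n/2}\cdot\frac{L}{\rho_j}=\frac{18L}{n\rho_j}.$$
Hence $L\ge n\Lambda^D/18=r|T|/126$. □

**Theorem 1.** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $h$, some instance of the unconstrained SRRP with $h$ blocks, at most $h$ items and at most $h$ cycles satisfies*
$$\mathrm{OPT}\ge\gamma\,\frac{\log\log h}{\log\log\log h}\,\mathrm{LP}.$$
*The instance has unit slot capacities and zero replenishment times.*

*Proof.* Let $r$ be the largest power of two with $h_r\le h$, and add $h-h_r$ empty blocks at the back of the instance of Section 4.2. Both $|M|$ and $|T|$ are at most $h_r$. Warehouse routes are plane curves, so Lemmas 3 and 4 give
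$$\mathrm{OPT}/\mathrm{LP}\ge(r/126-1)/18.$$
Since $D$ and $\Lambda$ are $r^{O(r)}$, we have $\log\log h\le\log\log h_{2r}=O(r\log r)$. Thus $r=\Omega(\log\log h/\log\log\log h)$. □

The construction has three further consequences. The first concerns cutting planes.

**Corollary 1.** *The bound of Theorem 1 holds for the linear relaxation of the formulation of Çelik et al. (2022). For some absolute constant $\epsilon>0$, it still holds after adding every valid inequality that involves only one item, only one cycle, or only the routing and visit variables of at most $(\log h)^\epsilon$ cycles.*

*Proof.* Apply Proposition 1 to the solution of Lemma 3. This covers the first two families. Every window has at least $\tau$ cycles, and $\tau>(\log h)^\epsilon$ for a suitable $\epsilon$, because $\tau=r^{\Omega(r)}$ and $\log h=r^{O(r)}$. Any routes chosen for fewer than $\tau$ cycles extend to a feasible plan by visiting all slots in the other cycles. Drawing these routes from $\lambda$ shows that the third family is satisfied too. □

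**Corollary 2.** *For uncapacitated inventory routing with visit windows in the Euclidean plane, with at most $\nu$ customers and $\nu$ periods, the relaxation (1)–(4) has worst-case integrality gap $\Omega(\log\log\nu/\log\log\log\nu)$.*

*Proof.* Take $h=\nu$ and measure Euclidean distances between the slots. The routes of Lemma 3 can only become shorter, and Lemma 4 is already stated for Euclidean length. □

The covering relaxation of Bosman & Olver (2020) omits (2) and prices trees instead of tours. The first change only lowers its value, and the second changes costs by a factor of at most 2. Corollary 2 therefore applies to it as well.

**Corollary 3.** *There are $h$-block instances with a cycle time limit such that (2)–(4) is feasible using only routes within the limit, but every plan without stockouts exceeds the limit by a factor $\Omega(\log\log h/\log\log\log h)$ in some cycle.*

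*Proof.* Set the limit to $18$ and apply Lemmas 3 and 4. □

## 5. A Sampling-Based Heuristic

We now show that Theorem 1 is nearly tight. The heuristic samples a few routes per cycle from a fractional solution. It then repairs the missed windows, moving from large regions of the warehouse to small ones.

### 5.1. Solving the Relaxation

We use the following theorem of Bang-Jensen et al. (1995), in the polynomial-time form due to Post & Swamy (2015). Consider a rooted digraph with nonnegative rational arc weights, in which every non-root vertex has in-weight at least its out-weight. One can compute in polynomial time a distribution over rooted, not necessarily spanning, arborescences with two properties:

- Each arc is used with probability at most its weight.
- Each vertex is included with probability at least the minimum of $1$ and the maximum flow to it from the root.

**Lemma 5.** *A solution $\lambda$ of (2)–(4) with cost at most $2\,\mathrm{LP}$ can be found in polynomial time.*

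*Proof.* Give the edge between $i,i'\in M\cup\{0\}$ the length $\operatorname{dist}(i,i')+(\sigma_i+\sigma_{i'})/2$, where $\sigma_0=0$. These lengths form a metric in which a shortest tour through $S\cup\{0\}$ has length $c(S)$.

Minimize the total length of edge vectors $y^t\ge0$, with auxiliary variables $z_{it}\in[0,1]$, subject to two conditions. Every cut separating $i$ from the depot has $y^t$-weight at least $2z_{it}$, and $\sum_{t\in W}z_{it}\ge1$ for every window $W$ of $i$. This linear program has value at most $\mathrm{LP}$, and it is solvable in polynomial time by minimum-cut separation.

For each cycle, give both orientations of each edge $e$ the weight $y^t_e/2$ and apply the theorem above. The random tree contains $i$ with probability at least $z_{it}$, and its expected length is at most that of $y^t$. Doubling the tree gives the required route. □

### 5.2. A Hierarchy of Regions

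Scale the instance so that blocks have length one and the cross aisles lie at heights $0,\dots,h$. Let $J=\lceil\log_2h\rceil$. The *foot* of a slot is the nearest point of its aisle on a cross aisle, with ties broken arbitrarily. Its *depth*, which is at most $1/2$, is its distance from the foot. Slots with the same foot and on the same side of it form a *half-aisle*; a slot of depth zero is assigned to either side.

We build a rooted tree of *regions*, each associated with a nonempty set of slots. For each region $A$ we define what it means for a route to *reach* it, and a price $p(A)$.

- The **root** contains all slots and is always reached.
- **Zone** $k\in\mathbb Z$ contains the slots whose feet are at distance in $(2^{k-1},2^k]$ from the depot. It is a child of the root. It is reached if the route covers the front cross aisle within distance $2^k$ of the depot. Its price is $4\cdot2^k$.
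- For $0\le j\le\min\{k,J\}$, a **level-$j$ cell** contains the slots of zone $k$ whose feet lie in one half-open dyadic square of side $2^j$. Its parent is the cell of level $j+1$ containing it, or the zone if $j=\min\{k,J\}$. A cell with $j\ge1$ is reached if the route passes one of its slots. A level-0 cell is reached if the route passes all of its feet. The price is $13\cdot2^j$.
- The **tail** of slot $i$ contains the slots of its half-aisle that are at least as deep as $i$. It is reached if the route passes $i$. Its parent is the tail of the next shallower slot, and its price is twice the difference in depth. For the shallowest slot, the price is twice its depth, and the parent is its level-0 cell. If there is no such cell, the parent is its zone, or the root if the foot is the depot.
- The **leaf** $\{i\}$ is a child of the tail of $i$. It is reached if $i$ is replenished, and its price is $\sigma_i$.

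**Lemma 6.** *(a) A route that reaches the parent of $A$ can be extended to reach $A$ at additional cost at most $p(A)$.*

*(b) For every $S\subseteq M$, the zones, tails and leaves that meet $S$ have total price at most $20\,c(S)$. For each $j$, the level-$j$ cells that meet $S$ have total price at most $624\,c(S)$.*

*Proof.* (a) The claim is immediate for zones and leaves. It is also immediate for tails, once we note that the feet of a zone with $k<0$ lie on the front cross aisle.

If the parent of a level-$j$ cell is a zone, a slot of the cell is within $2^j+1/2$ of the covered part of the front cross aisle. If the parent is a cell, any two of the parent's slots are within $4\cdot2^j+1$ of each other. In both cases a detour of length $10\cdot2^j$ passes a slot of the cell. For $j=0$, the feet lie on a unit segment of one cross aisle, and a further detour of length $3$ passes all of them.

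(b) Let $\ell$ be the length of a shortest closed walk through the depot and $S$. The depth of a slot is at most its distance from the depot, so the foot of every slot of $S$ is within distance $\ell$ of the depot. If zone $k$ meets $S$, then $2^k<2\ell$. These zones therefore cost at most $16\ell$ in total.

On a half-aisle, the prices of the tails meeting $S$ sum to twice the greatest depth of a slot of $S$. The walk covers at least that depth inside the sub-aisle, and each sub-aisle has two halves. Hence the tails cost at most $4\ell$. The leaves cost $\sum_{i\in S}\sigma_i$.

If a level-$j$ cell meets $S$, then $\ell>2^{j-1}$. We can therefore cut the walk into at most $2\ell/2^j$ pieces of length at most $2^j$. The feet of the slots on one piece lie in a $2^j\times(2^j+1)$ rectangle, which meets at most six dyadic squares of side $2^j$. Within one square, feet in zones $k\ge j$ have distances from the depot that differ by a factor of less than $5$. Each square thus gives at most four cells. Altogether, at most $48\ell/2^j$ level-$j$ cells meet $S$. □

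### 5.3. The Algorithm and Its Guarantee

Let $K=\lceil2\ln(J+1)\rceil$. The heuristic has three steps.

1. Compute $\lambda$ as in Lemma 5.
2. In every cycle $t$, draw $K$ routes independently from $\lambda_t$ and concatenate them.
3. Process the regions from the root downward. For a non-root region $A$, call a window of one of its slots *open* if $A$ is not yet reached in any of its cycles. Among the cycles in which the parent of $A$ is reached, choose an inclusion-minimal set $Z_A$ that meets all open windows. In each cycle of $Z_A$, extend the route to reach $A$.

**Theorem 2.** *For the unconstrained SRRP in a warehouse with $h$ blocks of equal length, the heuristic runs in polynomial time and returns a feasible plan of expected cost $O(\log\log(h+2))\cdot\mathrm{LP}$.*

*Proof.* By induction from the root, after $A$ is processed, every window of every slot of $A$ contains a cycle in which $A$ is reached. Thus each set $Z_A$ exists, and the statement for the leaves gives feasibility. There are $O(|M|(J+1))$ regions, so the running time is polynomial.

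Fix a region $A$, and put
$$\mu_t=\sum_{S:\,S\cap A\ne\emptyset}\lambda_{tS},\qquad\mu(A)=\sum_{t\in T}\mu_t .$$
By minimality, each cycle of $Z_A$ lies in an open window that contains no other cycle of $Z_A$. Taking every second cycle of $Z_A$ gives at least $|Z_A|/2$ pairwise disjoint open windows. By (3), each has $\mu$-mass at least one. Hence
$$|Z_A|\le2\mu(A).\tag{7}$$

Now let $A$ be a cell of level $j\ge1$. Represent the cycles by consecutive intervals of lengths $\mu_t$ in $[0,\mu(A)]$, and mark off $\lfloor2\mu(A)\rfloor$ consecutive segments of length $1/2$. Call a segment *missed* if no sampled route meets $A$ in any cycle that overlaps the segment in positive length. These cycles have total mass at least $1/2$, so a segment is missed with probability
$$\prod_t(1-\mu_t)^K\le e^{-K/2}\le\frac1{J+1},$$
where the product runs over those cycles. Every open window contains a whole missed segment, and disjoint windows contain different segments. Therefore
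$$\mathbb E|Z_A|\le\frac{4\mu(A)}{J+1}.\tag{8}$$

For any family $\mathcal A$ of regions,
$$\sum_{A\in\mathcal A}p(A)\mu(A)=\sum_{t,S}\lambda_{tS}\sum_{A\in\mathcal A:\,A\cap S\ne\emptyset}p(A),$$
and Lemma 6(b) bounds the inner sum. We apply (8) to the $J$ positive levels of cells and (7) to all other regions. The sampled routes cost at most $2K\,\mathrm{LP}$ in expectation. The expected total cost is thus at most
$$\Big(K+2\,(20+624)+\frac{4\cdot624\,J}{J+1}\Big)\cdot2\,\mathrm{LP}=O(\log\log(h+2))\cdot\mathrm{LP}.\qquad\square$$

Together, the two theorems give our main conclusion.

**Corollary 4.** *There are constants $\gamma,\gamma'>0$ such that, for all sufficiently large $h$,*
$$\gamma\,\frac{\log\log h}{\log\log\log h}\ \le\ \Gamma(h)\ \le\ \gamma'\log\log h .$$

## 6. Conclusions and Further Research Directions

For the unconstrained SRRP, the number of blocks controls how far the relaxation can be from the best plan. With a fixed number of blocks, the gap is bounded however many aisles, items and cycles there are. The grid structure by itself gives almost no advantage over a general metric, and cuts confined to one item or one cycle cannot close the gap. These results are asymptotic. The instances of Section 4 are far larger than any real warehouse, and we have made no attempt to optimize the constants.

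Three questions remain. The first is to close the factor $\log\log\log h$ in Corollary 4. A version of Proposition 2 with period $2^{O(r)}$ would do so. The second is whether a method that goes beyond the relaxation can achieve a constant ratio on all warehouses or in the Euclidean plane, since Theorem 1 is an integrality gap and not a hardness result. The third is whether Theorem 2 extends to a binding time limit and vehicle capacity. Corollary 3 shows that any such rounding must be allowed to exceed the time limit by a factor that grows with $h$.
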